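# Learning During Reset: Near-Optimal Memory for Separated Classes in the Dynamical ART1 Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The differential equations proposed by Heileman, Georgiopoulos, and Abdallah as a realization of ART1 are analyzed for all time, without freezing the weights during search. We assume explicit parameter constraints, a sufficiently small critical top-down weight, and long presentations, separated by blanks, of patterns that share one feature. It is shown that the weights then count the patterns that each node rejects, and that erased template features return. This has two consequences when patterns are drawn independently from separated classes that outnumber the $n$ category nodes. First, whatever the network has seen before, its long-run recognition rate is close to the best attainable with $n$ classes. The parameters can make the difference arbitrarily small for all class distributions at once. ART1 itself keeps the first $n$ classes it meets. Second, given a gap between the $n$th and $(n+1)$st class probabilities, the network nearly attains the best exponent, among all learners, relating the lifetime of a memory to the delay in replacing it when its class gives way to an unstored one. No equation of the network is modified.

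## I. INTRODUCTION

The ART1 model of Carpenter and Grossberg [1] is intended to learn new categories of binary patterns without destroying old ones. Heileman, Georgiopoulos, and Abdallah [2] expressed the entire model, including its search, as a system of differential equations, the *augmented* ART1 network (AART1-NN). Their argument that this system reproduces ART1 follows a single presentation and treats the weights as constant until the search ends. In fact, a node learns a little each time it is tried and reset. This paper determines what these changes add up to over an unlimited number of presentations.

The question matters most when every category node is in use. ART1 then preserves its memory by refusing all patterns that match no category. Its categories are decided by the order of the early inputs, and they remain even if those inputs never recur. We prove that the differential equations can do much better. The results hold under the constraints of Table I, when the critical top-down weight is small, and for long presentations, separated by blanks, of patterns with a common feature.

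1. On every such input sequence the AART1-NN obeys a *counting rule*. This is ART1, except that an erased feature is restored after appearing in about $\kappa$ patterns rejected by the node since it last coded one. Slower learning increases $\kappa$ but never removes the effect (Statement 1).
2. For independent draws from separated classes, and large $\kappa$, the network escapes any earlier history and attains nearly the optimal recognition rate. If the $n$th and $(n+1)$st probabilities differ enough, it holds exactly the $n$ most probable classes for all but an exponentially small fraction of the time (Statement 2).
3. Under the same gap condition, suppose that a stored class hands its probability to an unstored one. The network makes the replacement in time linear in $\kappa$, while it makes that replacement without cause at a rate exponentially small in $\kappa$. No learner with the same delay has an appreciably better exponent (Statement 3).

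Some related work should be mentioned. The self-stabilization theorems in [1], [3] neglect learning during search and depend on templates that only shrink. Raijmakers and Molenaar [4] gave a complete continuous-time network based on ART2. Dependence on input order heads the list of open problems in the survey [5]. Existing remedies add machinery, such as reordering the data [6] or deleting rarely used nodes [7]. We know of no earlier proof that an ART network selects an optimal set of categories.

The idea that waiting for repeated requests favors popular items is well established elsewhere. It underlies the $k$-in-a-row rules for self-organizing lists [8], [9] and persistent access caching [10]. Martina, Garetto, and Leonardi [11] show, within a decoupling approximation, that $k$-LRU caching approaches the optimal static cache. The counting rule is a relative of these algorithms, but it arises from the network equations and gives no control over which eligible node is overwritten. The bound on arbitrary learners in Statement 3 is a version of Lorden's change detection bound [12], proved by a change of measure as in Lai [13]. Our contribution there is that the AART1-NN nearly attains it.

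Section II reviews the network, and Section III defines the counting rule. Section IV proves that the network obeys this rule. Section V derives the optimality results. Section VI gives parameter values, and Section VII concludes.

## II. THE AUGMENTED ART1 NEURAL NETWORK

### A. Network Equations

The $F_1$ field has $M$ feature nodes with activities $x_i$. The $F_2$ field has $n$ category nodes $v_j$ with activities $x_j$, each paired with an inhibitory node of activity $\hat x_j$. A reset node has activity $x_r$. A node is *active* when its activity exceeds its threshold, which is $\delta_1,\delta_2,\hat\delta_2$, or $\delta_r$, respectively. The outputs $f_1,f_2,\hat f_2,f_r$ equal 1 for active nodes and 0 otherwise.

We identify a binary pattern $I$ with its set of features. Let $Y$ be the set of active features. Let $g=1$ when $I\ne\emptyset$ and $g=0$ otherwise, and put $T_j=D_2\sum_{i\in Y}z_{ij}$. The equations of [2] are

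$$\epsilon_1\dot x_i=-x_i+(1-A_1x_i)\Big[I_i+D_1\sum_j f_2(x_j)z_{ji}\Big]-(B_1+C_1x_i)\sum_j f_2(x_j),\tag{1}$$

$$\epsilon_2\dot x_j=-x_j+(1-A_2x_j)[gf_2(x_j)+T_j]-(B_2+C_2x_j)\Big[\sum_{l\ne j}f_2(x_l)+\hat f_2(\hat x_j)\Big],\tag{2}$$

$$\epsilon_r\dot x_r=-A_rx_r+\mathbf 1\{|Y|<\rho|I|\},\tag{3}$$

$$\epsilon_2\dot{\hat x}_j=-(1-g)\hat x_j+gf_r(x_r)f_2(x_j),\tag{4}$$

$$\epsilon_z\dot z_{ij}=Kf_2(x_j)\big\{Lf_1(x_i)-[(L-1)f_1(x_i)+|Y|]z_{ij}\big\},\tag{5}$$

$$\epsilon_z\dot z_{ji}=f_2(x_j)[f_1(x_i)-z_{ji}].\tag{6}$$

Here $z_{ij}$ is a bottom-up weight and $z_{ji}$ a top-down weight. All parameters are positive, $L>1$, and $\rho\le1$. All activities start at zero. A category node is *inhibited* when the last bracket in (2) is positive.

A *solution* is a continuous trajectory that satisfies these equations between switching times, finitely many of which lie in any bounded interval. Two conventions cover the cases where continuation is ambiguous. If several category nodes reach threshold together, any one may win. A feature that is at threshold with zero velocity continues as inactive, in agreement with $f_1(\delta_1)=0$.

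### B. Operation

Define

$$\lambda=1+A_1+C_1,\qquad h=D_1(1-A_1\delta_1),\qquad \zeta=\frac{B_1-1+\lambda\delta_1}{h}.$$

Suppose that $i\in I$ and that $v_j$ is the only active category node. In terms of $y_i=x_i-\delta_1$, equation (1) becomes

$$\epsilon_1\dot y_i=h(z_{ji}-\zeta)-(\lambda+A_1D_1z_{ji})y_i.\tag{7}$$

Thus $\zeta$ is the *critical weight* above which a feature is kept active. If too many features turn off, the reset node fires and $v_j$ is suppressed for the rest of the presentation.

We study small $\zeta$. This is a direction recommended in [2, Sec. V], where $p_4=(1-B_1)/\lambda$ is to be brought close to $\delta_1$. Indeed, $\delta_1-p_4=h\zeta/\lambda$. Put

$$\Delta=\frac{\epsilon_1}{\lambda}\ln\frac1\zeta,\qquad \kappa=\frac{\zeta\epsilon_z}{\Delta}.\tag{8}$$

We shall see that a feature with a subcritical weight typically takes about $\Delta$ time units to turn off. During this time its weight grows by about $\zeta/\kappa$.

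A *trial* is the presentation of a pattern followed by the zero pattern. An input sequence is *admissible* if each pattern contains feature 1, is presented for at least $2\epsilon_z\ln(1/\zeta)$ time units, and is followed by the zero pattern for at least $\Delta$ time units. The common feature can be a constant input line. It secures the assumption in [2] that every category node receives enough input to be activated.

## III. THE COUNTING RULE

Fix integers $1\le k_-\le k_+$. Each node $v_j$ has a template $V_j$ and a counter $c_{ji}$ for each feature. Initially the node is *uncommitted*, $V_j$ contains all features, and the counters are zero. The choice value of $v_j$ is $O_j(I)=D_2\sum_{i\in I}z_{ij}(0)$ while it is uncommitted, and afterwards

$$O_j(I)=\frac{D_2L\,|I\cap V_j|}{L-1+|V_j|}.$$

When $I$ is presented, nodes are tried one at a time without repetition. The first has a largest choice value, and the order of the others is unrestricted. Trying $v_j$ consists of three steps.

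1. Increase $c_{ji}$ by one for every $i\in I$.
2. Form a set $X$ satisfying
$$I\cap\big(V_j\cup\{i:c_{ji}\ge k_+\}\big)\ \subseteq\ X\ \subseteq\ I\cap\big(V_j\cup\{i:c_{ji}\ge k_-\}\big).\tag{9}$$
3. If $|X|<\rho|I|$, reset $v_j$ and continue the search. Otherwise $v_j$ *codes* $I$: it is now committed, $V_j$ becomes $X$, all its counters return to zero, and the search ends.

The pattern is uncoded if all $n$ nodes are reset. A *run* is any sequence of choices allowed by these steps. Our conclusions do not depend on how the free choices are made by the network.

Fast learning ART1 uses $X=I\cap V_j$. Appendix C shows that, if $k_->nM+1$, the counting rule does the same up to the first uncoded pattern. The two then part ways, since the counting rule codes any pattern within $k_+$ consecutive repetitions.

## IV. ANALYSIS OF THE NETWORK DYNAMICS

### A. Preliminaries

All parameters except $B_1$ and $\epsilon_z$ are held fixed, and those two are specified through $\zeta$ and $\kappa$. Let

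$$\Omega=D_2L,\qquad \beta=\frac{B_2-\Omega}{1+A_2\Omega+C_2},$$

$$\tau_0=\frac{\epsilon_1}{1+A_1}\ln\frac1{1-(1+A_1)\delta_1},\qquad \tau_1=\epsilon_1\ln\frac1{A_1\delta_1},$$

$$\tau_r=\frac{\epsilon_r}{A_r}\ln\frac1{A_r\delta_r},\qquad \tau_2=\frac{\epsilon_2}{1+A_2\Omega}\ln\Big(1+\frac{\beta(1+A_2\Omega)}{\Omega}\Big).$$

**TABLE I. Constraints on the fixed parameters and initial weights**

| Name | Constraint |
|---|---|
| P1 | $\lambda\delta_1<1$ and $h<1-(1+A_1)\delta_1$ |
| P2 | $B_2>1+\Omega$, $\ (1+A_2)\delta_2<1$, and $A_r\delta_r<1$ |
| P3 | $\tau_0<\epsilon_r\delta_r$ |
| P4 | $\max(\tau_1,\tau_r)<\tau_2$ |
| P5 | $z_{ji}(0)=1$, $\ z_{ij}(0)>0$, $\ \sum_i z_{ij}(0)<L/(L-1+M)$, and $(1-A_2\delta_2)D_2z_{1j}(0)>\delta_2$ |

In P5, $z_{1j}$ is the bottom-up weight from feature 1.

**Statement 1:** *Assume P1–P5 and fix $\gamma\in(0,1)$. There is $\zeta_0>0$ with the following property. For every $\zeta\in(0,\zeta_0)$, every $\kappa\ge1$, and every admissible input sequence, (1)–(6) have a solution for all time. Every solution performs a run of the counting rule with*

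$$k_-=\lceil(1-\gamma)\kappa\rceil,\qquad k_+=\lceil(1+\gamma)\kappa\rceil.$$

*That is, the category nodes activated are exactly those tried in the run, in the same order. A node that codes a pattern stays active until the pattern is withdrawn, and at that moment $Y$ is its new template.*

The bound $\zeta_0$ does not depend on $\kappa$, so learning may be arbitrarily slow. If $\kappa=k-\frac12$ for an integer $k\ge2$ and $\gamma<1/(2k)$, then $k_-=k_+=k$ and the network counts exactly.

In this section $O(\cdot)$ and $o(\cdot)$ refer to $\zeta\to0$, uniformly in $\kappa\ge1$, the input sequence, and time. Note that $\zeta\epsilon_z=\kappa\Delta\to\infty$. The following facts are proved in Appendices A and B.

- **N1:** At most one category node is active. An inhibited category node cannot become active, and if it is active it turns off within time $O(1)$. While a pattern is present, an active category node remains active until it is inhibited.
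- **N2:** A category node that has been inactive and inhibited for time $\Delta/2$ has $x_j\le-\beta+o(1)$. It then needs time at least $\tau_2-o(1)$ to reach zero. Passing from zero to $\delta_2$ takes at least $\delta_2\epsilon_2/\Omega$.
- **N3:** A feature with $I_i=0$ cannot become active. If it is active, it turns off within time $\tau_1$.
- **N4:** If every presented pattern that contains $i'$ also contains $i$, then $x_i\ge x_{i'}$ at all times.

### B. Proof of Statement 1

A *visit* to $v_j$ lasts from its activation until it turns off or the pattern is withdrawn. The node is *refreshed* when a pattern that it has coded is withdrawn. Its *age* is the total time it has been active since its last refresh, or since time zero if there has been none. Let $U_{ji}$ be the part of this time during which feature $i$ was also active.

When no category node is active, a feature in $I$ obeys

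$$\epsilon_1\dot x_i=1-(1+A_1)x_i.\tag{10}$$

Let $y_0>0$ be the value of $y_i$ reached under (10) a time $\delta_2\epsilon_2/(2\Omega)$ after crossing threshold. Choose a constant $C$ such that, for all small $\zeta$,

$$\frac{\epsilon_1}{\lambda}\ln\Big(1+\frac{\lambda y_0}{h\zeta}\Big)>\Delta-C,\qquad \frac{\epsilon_1}{\lambda}\ln\Big(1+\frac{2\lambda}{A_1\gamma h\zeta}\Big)<\Delta+C.\tag{11}$$

We construct the run by induction over successive events, together with four assertions.

- **H1:** At the start of a trial all activities are $o(1)$.
- **H2:** At the start of a visit to $v_j$, we have $Y=I$, $y_i\ge y_0$ for $i\in I$, $x_r<\delta_r$, and $\hat x_j<\hat\delta_2$.
- **H3:** At a refresh of $v_j$, its top-down weights are within $e\zeta^2$ of the indicator of $V_j$. Its bottom-up weights are within $o(1)$ of $L/(L-1+|V_j|)$ times that indicator.
- **H4:** Between visits, the age of $v_j$ is at most $(4M+1)\zeta\epsilon_z$. For $i\notin V_j$ we have $U_{ji}\ge c_{ji}(\Delta-C)$, and also $U_{ji}\le c_{ji}(\Delta+C)$ if $c_{ji}<k_-$.

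As long as the age of $v_j$ is at most $(4M+5)\zeta\epsilon_z$, integration of (6) from the last refresh, or from time zero, gives

$$z_{ji}=1-o(1)\quad(i\in V_j),\qquad (1-o(1))\frac{U_{ji}}{\epsilon_z}\le z_{ji}\le\frac{U_{ji}}{\epsilon_z}+e\zeta^2\quad(i\notin V_j).\tag{12}$$

Over the same period the bottom-up weights change by $O(\zeta)$. Hence

$$T_j=O_j(I)+o(1)\quad\text{when }Y=I.\tag{13}$$

Feature 1 belongs to every template. By P5, each of the finitely many possible choice values therefore exceeds $\delta_2/(1-A_2\delta_2)$.

*The Interval After a Pattern Appears:* By H1 and (10), the features of $I$ become active at time $\tau_0+o(1)$. Until all of them have done so, $x_r\le\tau_0/\epsilon_r+o(1)<\delta_r$ by P3. Afterwards $x_r$ decays. The category activities are still $o(1)$ when $Y$ becomes $I$. Under a constant input $T>\delta_2/(1-A_2\delta_2)$, an uninhibited category node goes from zero to threshold in time

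$$\int_0^{\delta_2}\frac{\epsilon_2\,dx}{(1-A_2x)T-x},$$

which is continuous and strictly decreasing in $T$. By (13), a node of largest choice value is activated first, within time $O(1)$. The last part of N2 gives $y_i\ge y_0$, so H2 holds.

*The Interval After a Node Is Activated:* Let $v_j$ be the node, increase its counters as in step 1, and measure time from its activation. Consider the evolution (6), (7) that would result if $v_j$ stayed active forever. Let $\sigma_i\le\infty$ be the time at which $i\in I$ turns off in this evolution, and define

$$X=\{i\in I:\sigma_i=\infty\}.$$

The weight of an active feature increases. By (7), a feature that is active with $z_{ji}>\zeta$ never turns off. If $\sigma_i<\infty$, then $z_{ji}(\sigma_i)\le\zeta$. The weight decreases afterwards, so the feature stays off. Since $z_{ji}(t)\ge1-e^{-t/\epsilon_z}$ for $t\le\sigma_i$, every finite $\sigma_i$ is at most $2\zeta\epsilon_z$.

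The right side of (7) equals $-h\zeta-\lambda y_i+D_1z_{ji}(1-A_1x_i)$. As $x_i\le1/A_1$,

$$\epsilon_1\dot y_i\ge-h\zeta-\lambda y_i.\tag{14}$$

Together with H2 and (11), this gives

$$\sigma_i>\Delta-C\qquad(i\in I).\tag{15}$$

By H4, (12) is valid for the first $4\zeta\epsilon_z$ time units, a period longer than $\Delta+C$. We now verify (9).

*Case 1: $i\in I\cap V_j$.* Here $z_{ji}>\zeta$ from the start, so $i\in X$.

*Case 2: $i\in I\setminus V_j$ and $c_{ji}\ge k_+$.* At time $\Delta-C$ the feature is still active, and $U_{ji}\ge(1+\gamma)\kappa(\Delta-C)$. By (8) and (12), $z_{ji}\ge(1+\gamma-o(1))\zeta>\zeta$. Hence $i\in X$.

*Case 3: $i\in I\setminus V_j$ and $c_{ji}<k_-$.* Up to time $\Delta+C$ we have $U_{ji}\le(1-\gamma)\kappa(\Delta+C)$, so $z_{ji}\le(1-\gamma/2)\zeta$ by (12). While the feature is active in this period, (7) gives $\epsilon_1\dot y_i\le-\gamma h\zeta/2-\lambda y_i$. Since $y_i\le1/A_1$, (11) yields $\sigma_i<\Delta+C$. Hence $i\notin X$.

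This proves (9). During the visit $Y$ decreases from $I$ toward $X$, and there are two possible outcomes.

*The Interval After a Mismatch:* Suppose $|X|<\rho|I|$. The input to the reset node turns on at the time $\sigma_i$ of some feature $i\notin V_j$, and it stays on for the rest of the visit. Charge the visit to this feature. By P2, (3), (4), and N1, the reset node fires, the inhibitory node fires, and $v_j$ turns off, all within a further time $O(1)$. The visit thus lasts at most $2\sigma_i\le4\zeta\epsilon_z$. Since $\hat x_j$ cannot decrease while $I$ is present, $v_j$ is not activated again during the presentation.

At time $\sigma_i$ we have $z_{ji}\le\zeta$, so $U_{ji}\le2\zeta\epsilon_z$ by (12). This value of $U_{ji}$ includes the interval $[0,\sigma_i]$ of every visit charged to $i$ since the last refresh. Those visits therefore have total length at most $4\zeta\epsilon_z$. Sum over $i$, and add the time $O(1)$ for which a node stays active after its refresh, as shown below. This proves the age bound in H4. The bounds on $U_{ji}$ in H4 follow from (15) and Case 3.

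When $v_j$ turns off, (14) shows that $y_i\ge-h\zeta/\lambda$ for all $i\in I$. By (10), $Y$ returns to $I$ within time $o(1)$. Since $x_r\le1/A_r$, the reset activity falls below $\delta_r$ within time $\tau_r+o(1)$. Every untried node was inhibited throughout the visit, so N2 and P4 show that none reaches zero before this happens. If an untried node remains, (13) shows that one is activated within time $O(1)$. The last part of N2 again gives $y_i\ge y_0$. The inhibitory activity of an untried node has not changed during the presentation, so H2 holds.

*The Interval After a Match:* Suppose $|X|\ge\rho|I|$. The reset node receives no input, and $v_j$ remains active. The state $Y=X$ is reached within time $n(4\zeta\epsilon_z+O(1))\le\epsilon_z$ of the start of the trial. At least $\epsilon_z(2\ln(1/\zeta)-1)$ time units of the presentation remain. The top-down weights approach the values in H3, with $V_j=X$, at rate $1/\epsilon_z$. The bottom-up weights do so at rate at least $K/\epsilon_z$, because $X\neq\emptyset$. This proves H3. At the refresh the age and all $U_{ji}$ return to zero, as the counters do.

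*The Interval After the Pattern Is Withdrawn:* The search ended within time $\epsilon_z$, whether or not $I$ was coded. Every category node other than a coding node has been inhibited since then. By N2, N3, and P4, all features turn off before any such node can become active.

By N4 no feature outlasts feature 1. While that feature is active, P5 and H3 keep the coding node, if there is one, above threshold. Once all features are off, this node decays and turns off within time $O(1)$. Features outside its template stay inactive throughout, so their $U_{ji}$ remain zero. All activities are $O(1)$, including $\hat x_j$, which stops growing within time $O(1)$ of crossing its threshold. After time $O(1)$ all outputs vanish, and every activity decays exponentially at a fixed rate. The blank lasts at least $\Delta$, which proves H1 for the next trial.

The error bounds obtained for H1 and H3 do not depend on earlier errors, so one $\zeta_0$ serves for all trials. The description above involves finitely many switchings per trial and provides a continuation through each. It therefore also constructs a solution for all time. ∎

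## V. ANALYSIS OF THE NETWORK AT FULL CAPACITY

### A. Preliminaries

Throughout this section the hypotheses of Statement 1 hold, and every pattern presented belongs to one of $m>n$ classes. The network is given no class labels. The *core* $\Gamma_a$ of class $a$ is the intersection of its patterns. Its *signature* $\Sigma_a$ consists of the core features that occur in no other class. We assume that the classes are *separated*, in the following sense. For all patterns $I,I'$ of a class $a$ and all patterns $I''$ of a different class $b$,

$$|I\setminus\Sigma_a|<\rho|I|\le|\Gamma_a|,\qquad \frac{|\Gamma_a|}{L-1+|I'|}>\frac{|I\cap I''|}{L-1+|\Gamma_b|}.\tag{16}$$

Two examples satisfy (16) for every $L>1$.

- Let $\rho=1$, and let each class be a single pattern with at least one feature of its own. The patterns may otherwise overlap arbitrarily.
- Let $\rho=\frac12$. Let each pattern consist of feature 1, a block of $d$ features reserved for its class, and at most $d/2-1$ noise features from a shared pool.

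Node $v_j$ *stores* class $a$ if it is committed and $\Gamma_a\subseteq V_j\subseteq I'$ for some pattern $I'$ of that class. Let $S_t$ be the set of classes stored after trial $t$.

**Lemma:** *Every committed node stores a class, distinct nodes store distinct classes, and the following hold.*

- **R1:** *A pattern of a stored class is coded by its node without any reset. A pattern of an unstored class $b$ is uncoded, or adds $b$ to the stored set, or makes $b$ replace one stored class. It is coded whenever fewer than $n$ classes are stored.*
- **R2:** *If $b$ replaces $a$, then $b$ has been presented at least $k_-$ times since the last presentation of $a$.*
- **R3:** *Suppose $a\in S_t$ and $b\notin S_t$. The stored set changes no later than the completion, after trial $t$, of $k_+$ presentations of $b$ with no $a$ between them.*

*Proof:* We use induction over trials. Let $I$ belong to class $b$. If $v_j$ stores $b$, the second condition in (16) and P5 give it the unique largest choice value. Since $X\supseteq\Gamma_b$, it codes $I$ and continues to store $b$.

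Suppose that $b$ is unstored. An uncommitted node, if tried, codes $I$ with $X=I$. The template of a committed node is disjoint from $\Sigma_b$. Its counters on $\Sigma_b$ have a common value $c$, the number of patterns of class $b$ for which it has been tried since its last refresh. Its counters on $\Gamma_b$ are at least $c$. By (9) and (16), it is reset if $c<k_-$ and codes $I$ if $c\ge k_+$. Whenever it codes $I$, the set $X$ meets $\Sigma_b$ by (16). Then N4 gives $X\supseteq\Gamma_b$, so the node now stores $b$.

This proves the first assertions and R1. A node storing $a$ was last refreshed at the last presentation of $a$, which gives R2. While the stored set is unchanged, every presentation of an unstored $b$ tries all nodes, and the node storing $a$ is refreshed only by $a$. This gives R3. ∎

Now let the network undergo an arbitrary finite history of patterns from these classes, ending with stored set $S_0$. In each later trial, let the class be drawn independently of the past with probabilities $p_1\ge\dots\ge p_m$. Put $H=\{1,\dots,n\}$ and $p(S)=\sum_{a\in S}p_a$.

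The *recognition rate* $p(S_t)$ is the probability that the next pattern belongs to a stored class. No learner that stores at most $n$ classes can exceed $p(H)$. ART1 is the case $k_-=k_+=\infty$ of the lemma. It keeps the first $n$ classes it meets, which may be the $n$ least probable.

**Statement 2:** *For separated classes, every history, every distribution $p$, and every $N\ge m2^{k_-}$,*

$$p(H)-\frac1N\sum_{t=0}^{N-1}\mathbb E\,p(S_t)\ \le\ 2\Big(1-\frac{k_-}{k_+}\Big)+\frac{12\ln(mk_+)}{k_+}.\tag{17}$$

*If $p_n>0$ and $\theta=p_{n+1}/p_n$, then also*

$$\frac1N\sum_{t=0}^{N-1}\mathbb P(S_t\ne H)\ \le\ \frac{2m^4k_+}{p_n}\,\frac{(1+\theta)^{k_+}}{2^{k_-}}.\tag{18}$$

As $\kappa\to\infty$, the right side of (17) tends to a number below $4\gamma$. One choice of parameters thus gives any desired accuracy for all distributions on the classes. The right side of (18) is exponentially small in $\kappa$ under the *gap condition*

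$$(1+\theta)^{1+\gamma}<2^{1-\gamma}.\tag{19}$$

Whenever $p_n>p_{n+1}$, this condition holds for all sufficiently small $\gamma$.

We next give the conflict between stability and plasticity a quantitative form. Let the patterns within each class be drawn independently from a fixed distribution, and let the timing of trials be fixed. Choose $a\in H$ and $b\notin H$ with $p_b>0$, and put

$$s=p_a+p_b,\qquad \mu=\ln(1+p_a/p_b).$$

Let $\mathbb P$ be the law with no change in the environment. Let $\mathbb P_t$ be the law under which, after trial $t$, class $a$ has probability zero and class $b$ has probability $s$, the others being unchanged. The Kullback–Leibler divergence of the new distribution from the old one is $s\mu$.

A *learner* is any rule that selects $S_t$ from the inputs seen so far. It may be randomized, have unlimited memory, and know the class labels and both distributions. It is not told when the change occurs. Let $E_t$ be the event that $b$ replaces $a$ in one of the trials $t+1,\dots,t+D$. The learner *adapts with delay $D$* if

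$$\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb P_t(E_t)\ge\frac12.$$

Its *lifetime* $\Lambda$ measures the number of trials per unwarranted replacement:

$$\frac1\Lambda=\limsup_{N\to\infty}\frac1N\,\mathbb E\big[\text{number of times $b$ replaces $a$ in trials }1,\dots,N\big],$$

where the expectation is taken under $\mathbb P$.

**Statement 3:** *(a) Every learner that adapts with delay $D$ satisfies*

$$\ln\Lambda\le s\mu D+\mu\sqrt D+\ln(4D).$$

*(b) Suppose that the classes are separated and (19) holds. For all sufficiently large $\kappa$, the AART1-NN adapts with delay $D=\lceil(k_++k_+^{2/3})/s\rceil$ and has $\ln\Lambda\ge\mu k_-$. Consequently, as $\kappa\to\infty$,*

$$\ln\Lambda\ \ge\ \Big(\frac{1-\gamma}{1+\gamma}-o(1)\Big)\,s\mu D.$$

*The same network achieves this for all such pairs $(a,b)$ simultaneously.*

### B. Proof of Statement 2

We first show that changes of the stored set are rare. We then show that a poor stored set cannot last long without a change.

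*The Number of Changes:* Charge each replacement of $a$ by $b$ to the last preceding presentation of $a$. No presentation is charged twice, since $a$ must be presented again before it can be stored again. At most one charge falls in the initial history. By R2, a charged presentation is followed by $k_-$ presentations of $b$ before the next $a$. Hence, for $p_b>0$,

$$\mathbb E\big[\text{replacements of $a$ by $b$ in trials }1,\dots,N\big]\le1+Np_a(1+p_a/p_b)^{-k_-}.\tag{20}$$

There are no such replacements if $p_b=0$.

Let $Z$ count all changes in these trials, and let $Z'$ count the replacements with $b>a$. For those pairs $p_a\ge p_b$, so (20) gives

$$\mathbb EZ'\le\tfrac12m(m-1)+mN2^{-k_-}.$$

The quantity $\sum_{a\in S_t}(m+1-a)$ lies in $[0,nm]$. A change counted by $Z'$ lowers it by at most $m-1$, and any other change raises it by at least one. Therefore $Z\le nm+mZ'$. Using $n\le m-1$ and $N\ge m2^{k_-}$, we obtain

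$$\mathbb E(Z+1)\le m^3+m^2N2^{-k_-}\le\nu N,\qquad \nu=2m^22^{-k_-}.\tag{21}$$

*The Time Spent in a Poor State:* For $p_b>0$, let $\pi_{ab}$ be the expected fraction of the times $0\le t<N$ at which $a\in S_t$ and $b\notin S_t$. The sequence $S_0,\dots,S_{N-1}$ consists of at most $Z+1$ constant stretches, each beginning at a stopping time. By R3, a stretch that contains $a$ but not $b$ ends no later than the next run of $k_+$ presentations of $b$ uninterrupted by $a$. Conditional on the past, the mean wait for such a run is

$$\frac1{p_a+p_b}\sum_{l=1}^{k_+}(1+p_a/p_b)^l.$$

With (21), this gives

$$\pi_{ab}\le\frac{\nu k_+}{p_b}(1+p_a/p_b)^{k_+}.\tag{22}$$

*Proof of (18):* If $|S_t|<n$, the next trial changes the stored set with probability at least $p_n$. By (21), such times have expected frequency at most $\nu/p_n$. If $|S_t|=n$ and $S_t\ne H$, some $a\notin H$ is stored while some $b\in H$ is not. There are at most $m^2/4$ such pairs, and each has $p_a/p_b\le\theta$ and $p_b\ge p_n$. By (22), the left side of (18) is at most $m^2\nu k_+(1+\theta)^{k_+}/p_n$, as required.

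*Proof of (17):* If $|S_t|<n$, the loss $p(H)-p(S_t)$ is at most $1-p(S_t)$, the probability of a change in the next trial. These times contribute at most $\nu$ to the average loss.

If $|S_t|=n$, pair the classes $a\in S_t\setminus H$ with the classes $b\in H\setminus S_t$. Fix $u\in(0,1]$. The pairs with $p_a\ge(1-u)p_b$ contribute at most $u$ in total. Each other possible pair contributes at most $p_b\pi_{ab}\le\nu k_+(2-u)^{k_+}$ to the average. The average loss is therefore at most

$$u+m^2\nu k_+(2-u)^{k_+}\le u+2m^4k_+2^{k_+-k_-}e^{-uk_+/2}.$$

Take $u=(2/k_+)\ln(2m^4k_+^22^{k_+-k_-})$. The last term equals $1/k_+$, and since $m\ge2$, the sum $u+1/k_+$ is at most the right side of (17). If this $u$ exceeds one, (17) is trivial. ∎

### C. Proof of Statement 3

*Part (a):* Let $W$ count the presentations of $b$ in the window $t+1,\dots,t+D$. Under $\mathbb P_t$ it is binomial with mean $sD$ and variance at most $D/4$. Chebyshev's inequality gives $\mathbb P_t(W>sD+\sqrt D)\le\frac14$. For any input history through trial $t+D$ that is possible under $\mathbb P_t$, its probability under $\mathbb P$ is $e^{-\mu W}$ times its probability under $\mathbb P_t$. Hence

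$$\mathbb P(E_t)\ge e^{-\mu(sD+\sqrt D)}\big(\mathbb P_t(E_t)-\tfrac14\big).$$

Each replacement lies in at most $D$ windows. Averaging over $t$ gives $D/\Lambda\ge\frac14e^{-\mu(sD+\sqrt D)}$, which is (a).

*Part (b):* The bound $\ln\Lambda\ge\mu k_-$ follows from (20). For the delay, put $w=\lceil\sqrt\kappa\rceil$. For $t\ge w$, consider the following events under $\mathbb P_t$.

1. $S_t=H$.
2. Class $b$ occurs at least $k_+$ times in the window.
3. Class $a$ occurs among trials $t-w+1,\dots,t$. Every other class of $H$ occurs in each block of $w$ consecutive trials between $t-w+1$ and $t+D$.
4. Every class outside $H\cup\{b\}$ occurs fewer than $k_--w$ times in the window.

Event 1 has the same probability under $\mathbb P_t$ as under $\mathbb P$. By (18) and (19), its long-run average probability tends to one as $\kappa\to\infty$.

The other three probabilities tend to one uniformly in $t$. For event 2 this follows from Chebyshev's inequality. Event 3 fails with probability at most $n(D+w)(1-p_n)^w$. In event 4, each count has mean at most $\theta sD=(\theta(1+\gamma)+o(1))\kappa$. Since $2^\theta\le1+\theta$ on $[0,1]$, condition (19) implies $\theta(1+\gamma)<1-\gamma$, and Chebyshev's inequality applies again.

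Suppose all four events occur. Class $a$ is absent from the window, so events 1 and 2 and R3 force a change there. In the first change, a class outside $H$ replaces a class of $H$. Since $w<k_-$, event 3 and R2 show that the class replaced is $a$. Events 3 and 4 and R2 show that the class replacing it is $b$. Thus $E_t$ occurs, and its long-run average probability tends to one. ∎

## VI. PARAMETER CHOICES

Take the values of [2, Table IV], except for $B_1$, $C_1$, $D_1$, and $\epsilon_z$:

$$A_1=D_2=K=1,\quad A_2=0.3,\quad B_2=C_2=10^4,\quad A_r=2,\quad L=1.01,$$

$$\epsilon_1=\epsilon_r=10^{-3},\quad \epsilon_2=\delta_1=\delta_2=10^{-2},\quad \delta_r=0.02,\quad \hat\delta_2=10^{-4}.$$

Any vigilance $\rho\in(0,1]$ may be used. Set $C_1=48$ and $D_1=0.5$. Then $\lambda=50$, $h=0.495$, and $\Omega=1.01$, so P1 and P2 hold. Moreover,

$$\tau_0\approx1.01\times10^{-5},\quad \tau_1\approx4.61\times10^{-3},\quad \tau_r\approx1.61\times10^{-3},\quad \tau_2\approx6.36\times10^{-3},$$

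which verifies P3 and P4. For $M\le90$, P5 holds with top-down weights equal to one, $z_{1j}(0)=0.011$, and the remaining bottom-up weights sufficiently small. Larger $M$ requires only smaller $\delta_2$ and smaller initial bottom-up weights. The last two parameters are

$$B_1=0.5+0.495\,\zeta,\qquad \epsilon_z=2\times10^{-5}\,\kappa\,\zeta^{-1}\ln(1/\zeta).$$

One first chooses the accuracy $\gamma$, then $\zeta<\zeta_0$, and finally $\kappa$ according to the desired lifetime.

## VII. CONCLUSIONS

In the regime studied here, the weight changes that occur during reset govern the long-term memory of the AART1-NN. They make each top-down weight a counter of rejected patterns. For separated classes drawn independently, this frees the long-run recognition rate from the order of the early inputs and brings it arbitrarily close to the optimum. Under a gap condition it also gives a nearly optimal exchange between memory lifetime and adaptation delay, for the changes considered in Section V.

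The results have three main limits. The relative errors in Section IV decrease only like $1/\ln(1/\zeta)$, so the proof requires a very small $\zeta$ and does not cover the value $\zeta\approx0.53$ simulated in [2]. The averaging period in Statement 2 is exponential in $\kappa$. Finally, although the counting rule holds for all admissible inputs, optimality has been proved only for separated classes.

## APPENDIX A

Here we prove N1–N3. The signs of the derivatives at the endpoints show that

$$-B_1/C_1\le x_i\le1/A_1,\quad -B_2/C_2\le x_j\le1/A_2,\quad 0\le x_r\le1/A_r,\quad 0\le z_{ji}\le1,\quad z_{ij}\ge0.$$

By (5), the sum $Q=\sum_iz_{ij}$ satisfies $\epsilon_z\dot Q\le Kf_2(x_j)|Y|(L-Q)$. Thus $Q\le L$ and $T_j\le\Omega$.

An inhibited category node with $x_j\ge0$ satisfies $\epsilon_2\dot x_j\le1+\Omega-B_2<0$. This proves the claims about inhibited nodes. If two category nodes were active on a maximal time interval, both activities would decrease on it. This is impossible, since one of them begins that interval at $\delta_2$. Finally, if $g=1$ and an active node is uninhibited, the right side of (2) tends, as $x_j\downarrow\delta_2$, to at least $1-(1+A_2)\delta_2>0$. This proves N1.

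An inactive inhibited node satisfies

$$\epsilon_2\dot x_j\le-(1+A_2\Omega+C_2)(x_j+\beta),$$

and every inactive node satisfies $\epsilon_2\dot x_j\le\Omega-(1+A_2\Omega)x_j$. Integrating these inequalities proves N2.

Let $I_i=0$ and $x_i\ge\delta_1$. An active category node contributes at most $h-B_1-C_1\delta_1$ to the right side of (1). This is negative by P1, because $B_1+C_1\delta_1=1-(1+A_1)\delta_1+h\zeta$. Hence $\epsilon_1\dot x_i\le-x_i$, which proves N3.

## APPENDIX B

Here we prove N4. We show that $x_i\ge x_{i'}$ and $z_{ji}\ge z_{ji'}$ for all $j$, by induction over the intervals on which the input and all outputs are constant. Both inequalities hold at time zero.

Assume that they hold at the start of such an interval. Suppose that $i'$ is active on the interval while $i$ is not. Then both start at $\delta_1$. By our convention the initial velocity of $x_{i'}$ is positive. Since $I_i\ge I_{i'}$, equation (1) shows that the initial velocity of $x_i$ is at least as large. So $i$ is active, a contradiction.

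Therefore $f_1(x_i)\ge f_1(x_{i'})$ on the interval, and (6) preserves the order of the weights. The right side of (1) is nondecreasing in $I_i$ and $z_{ji}$, so the order of the activities is preserved as well.

## APPENDIX C

Here we show that, if $k_->nM+1$, then $X=I\cap V_j$ in every visit up to and including the first uncoded pattern. Assume this for all earlier trials, and consider one of them in which a reset occurred.

The first node tried in that trial was committed and had a template $V$ with $|I\cap V|<\rho|I|$. A committed node with template $V'\subseteq I$ and $|V'|\ge\rho|I|$ would have had a strictly larger choice value, since

$$\frac{|I\cap V|}{L-1+|V|}\le\frac{|I\cap V|}{L-1+|I\cap V|}<\frac{|V'|}{L-1+|V'|}.$$

No such node existed, so the trial either committed a node or shrank a template. This can happen at most $nM$ times. An increment survives its trial only if the node is reset. Every counter in the current trial is therefore at most $nM+1<k_-$, and (9) gives $X=I\cap V_j$.

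## REFERENCES

[1] G. A. Carpenter and S. Grossberg, "A massively parallel architecture for a self-organizing neural pattern recognition machine," *Computer Vision, Graphics, and Image Processing*, vol. 37, pp. 54–115, 1987.

[2] G. L. Heileman, M. Georgiopoulos, and C. Abdallah, "A dynamical adaptive resonance architecture," *IEEE Trans. Neural Networks*, vol. 5, no. 6, pp. 873–889, 1994.

[3] M. Georgiopoulos, G. L. Heileman, and J. Huang, "Properties of learning related to pattern diversity in ART1," *Neural Networks*, vol. 4, no. 6, pp. 751–757, 1991.

[4] M. E. J. Raijmakers and P. C. M. Molenaar, "Exact ART: A complete implementation of an ART network," *Neural Networks*, vol. 10, no. 4, pp. 649–669, 1997.

[5] L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, "A survey of adaptive resonance theory neural network models for engineering applications," arXiv:1905.11437, 2019.

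[6] I. Dagher, M. Georgiopoulos, G. L. Heileman, and G. Bebis, "An ordering algorithm for pattern presentation in fuzzy ARTMAP that tends to improve generalization performance," *IEEE Trans. Neural Networks*, vol. 10, no. 4, pp. 768–778, 1999.

[7] M. Tscherepanow, "TopoART: A topology learning hierarchical ART network," in *Proc. Int. Conf. Artificial Neural Networks*, 2010.

[8] Y. C. Kan and S. M. Ross, "Optimal list order under partial memory constraints," *J. Applied Probability*, vol. 17, pp. 1004–1015, 1980.

[9] G. H. Gonnet, J. I. Munro, and H. Suwanda, "Exegesis of self-organizing linear search," *SIAM J. Computing*, vol. 10, pp. 613–637, 1981.

[10] P. R. Jelenković, X. Kang, and A. Radovanović, "Near optimality of the discrete persistent access caching algorithm," in *Proc. Int. Conf. Analysis of Algorithms*, DMTCS Proc. AD, pp. 201–222, 2005.

[11] V. Martina, M. Garetto, and E. Leonardi, "A unified approach to the performance analysis of caching systems," arXiv:1307.6702.

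[12] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Mathematical Statistics*, vol. 42, pp. 1897–1908, 1971.

[13] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Information Theory*, vol. 44, pp. 2917–2929, 1998.
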